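# Directed Transmission Method, A Corrected Convergence Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the convergence theorem of Wei and Yang for the Directed Transmission Method (DTM), applied to a symmetric-positive-definite (SPD) system partitioned into symmetric-non-negative-definite (SNND) subgraphs. The theorem is false as printed: a system with four unknowns satisfies its hypotheses and oscillates forever. We prove its conclusion for exactly those partitions on which it holds. For given positive impedances, the potentials converge for all constant delays and all constant initial guesses if and only if every standing wave of the split network has zero potentials. This is the case, for instance, when all subgraphs are SPD. For level-one tearing, convergence follows from an energy identity and a convergent Taylor series. Multilevel tearing needs one further page.

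## 1. Introduction

DTM solves a sparse SPD system $\mathbf{Ax}=\mathbf b$ by tearing its graph into subgraphs and rejoining them with delay lines [1]. Theorem 6.1 of [1] asserts convergence for arbitrary positive impedances whenever one subgraph is SPD and the others are SNND, for both level-one and multilevel tearing. The proof in [1] treats two SPD subgraphs at level one. It applies the final-value theorem after excluding poles from the closed right half-plane, a step that needs more justification for a non-rational transform.

The printed statement cannot be proved, because Example 3.1 below refutes it. The example has unit delays, so it also refutes the synchronous version [2, Theorem 6.1]. We replace the hypothesis by a necessary and sufficient one, and keep the rest: any number of subgraphs, singular subgraphs, inner vertices, any level of tearing, arbitrary positive impedances, unequal delays and pointwise convergence. As in equation (5.7) and the Appendix of [1], delays are constant in time.

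The proof writes the error at time $t$ as a partial sum of the Taylor series of one rational function, with one variable for each delay. At level one the series converges absolutely and its sum is zero, which finishes the argument. At higher levels we estimate the partial sum by Cauchy's formula. No diagonalization or final-value theorem is needed. The only non-elementary tool is the Łojasiewicz inequality, and it is needed only for multilevel tearing with a singular subgraph.

Several ingredients are known. The energy identity goes back to Lions and Després [3, 4]. Gander and Santugini [5] used it, with the same reduction to zero sources, for the synchronous iteration with cross points and SPD subdomain matrices. Damping, which we use in Proposition 4.3, is analysed for the synchronous iteration in [6, 7].

The closest results with unequal delays are the Hale–Silkowski criterion [8] and the theorem of Baratchart, Fueyo, Lebeau and Pomet on strictly dissipative networks of lines [9]. Our level-one argument is a direct proof of the case of that criterion which DTM requires. These results concern exponential stability of all variables. That fails under multilevel tearing, where a current can circulate forever around a ring of lines (compare [5]). For that case we borrow the contour argument of LeVeque and Trefethen [10] (see also [11]) and the classical bound on integer weights of threshold functions [12]. We know of no earlier proof for multilevel tearing with arbitrary unequal delays.

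Sections 2 and 3 describe the splitting and the algorithm, together with the counterexample. Section 4 states the convergence theory and Section 5 concludes. The proofs are in the Appendix.

## 2. Electric Vertex Splitting (EVS)

EVS replaces each vertex of the graph of $\mathbf A$ by one or more copies. It distributes the copies, weights and sources among subgraphs $M_1,\dots,M_N$. Let $\tilde{\mathbf A}=\mathrm{diag}(\mathbf A_1,\dots,\mathbf A_N)$ and $\tilde{\mathbf b}$ collect their matrices and sources. Let $\mathbf R$ be the 0–1 matrix that gives each copy the potential of its parent. Then

$$\mathbf R^{T}\tilde{\mathbf A}\mathbf R=\mathbf A,\qquad \mathbf R^{T}\tilde{\mathbf b}=\mathbf b .$$

Throughout, $\mathbf A$ is SPD and every $\mathbf A_j$ is SNND.

A *line* (a DTLP in [1]) joins two copies of the same vertex that lie in different subgraphs. At level one, a split vertex has two copies and one line. At levels two and three it has four or eight copies, each meeting two or three lines [2, Fig. 7]. We assume only that the lines connect the copies of each vertex.

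The ends of the lines are the *ports* $p=1,\dots,m$, and $\bar p$ is the other end of the line at $p$. If $\mathbf x$ lists the potentials of all copies, the port potentials are $\mathbf u=\mathbf{Bx}$, where $\mathbf B$ is a 0–1 matrix.

**Example 2.1**: Let $\mathbf A$ be the matrix of the quadratic form

$$y_4^2+(y_1+y_2+y_4)^2+(y_2+y_3)^2+(y_3+y_1)^2 .$$

The four squares vanish together only at $\mathbf y=0$, so $\mathbf A$ is SPD. Take the squares as $M_1,\dots,M_4$. Each vertex has two copies, $M_1$ is SPD, and the other subgraphs are SNND.

Give the copies, in the order written, the values

$$\mathbf v=(0\mid 1,-1,0\mid 1,-1\mid 1,-1).$$

Then $\tilde{\mathbf A}\mathbf v=0$, and $\mathbf v$ has opposite values at the two ends of every line.

The absence of inner vertices is immaterial. One may replace each $y_i$ in the $j$-th square by a new inner variable $y_{ij}$ and add $(y_i-y_{ij})^2$ to $M_j$. All these properties persist, and no two boundary vertices are then adjacent.

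## 3. DTM

Fix impedances $z_p=z_{\bar p}>0$ and delays $\tau_p>0$. The delays $\tau_p$ and $\tau_{\bar p}$ may differ. For $t\ge0$, DTM computes potentials $\mathbf x(t)$ and inflow currents $\boldsymbol\omega(t)$ from

$$\tilde{\mathbf A}\mathbf x(t)=\tilde{\mathbf b}+\mathbf B^T\boldsymbol\omega(t),\tag{3.1}$$

$$u_p(t)+z_p\omega_p(t)=u_{\bar p}(t-\tau_p)-z_p\omega_{\bar p}(t-\tau_p).\tag{3.2}$$

For $t<0$, the vectors $\mathbf u$ and $\boldsymbol\omega$ equal a constant *initial guess*. DTM *converges* if $\mathbf x(t)\to\mathbf{RA}^{-1}\mathbf b$ as $t\to\infty$.

**Example 3.1**: Run DTM on Example 2.1 with unit delays, any impedances and zero initial guess. Put a single unit source at the copy of vertex 1 in $M_2$, so that $\mathbf v^T\tilde{\mathbf b}=1$. Write $v_p=(\mathbf{Bv})_p$ and $\mu(t)=\sum_p v_pu_p(t)/z_p$.

Multiplying (3.1) by $\mathbf v^T$ gives $\sum_p v_p\omega_p(t)=-1$ for $t\ge0$. Now multiply (3.2) by $v_p/z_p$ and sum, using $v_{\bar p}=-v_p$:

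$$\mu(t)-1=0\quad(0\le t<1),\qquad \mu(t)-1=-\mu(t-1)-1\quad(t\ge1).$$

Thus $\mu(t)=(-1)^{\lfloor t\rfloor}$. DTM does not converge, although the hypotheses of [1, Theorem 6.1] hold.

## 4. Convergence theory

The oscillation in Example 3.1 persists because it vanishes on the SPD subgraph and loses no energy elsewhere. Call a pair of complex vectors $(\mathbf x,\boldsymbol\omega)$ a *standing wave* if, with $\mathbf u=\mathbf{Bx}$,

$$\tilde{\mathbf A}\mathbf x=0,\qquad \mathbf B^T\boldsymbol\omega=0,\qquad |u_p+z_p\omega_p|=|u_{\bar p}-z_p\omega_{\bar p}|\quad\text{for all }p.\tag{4.1}$$

At level one, each copy carries at most one port, so $\boldsymbol\omega=0$. A standing wave is then just a null vector of $\tilde{\mathbf A}$ with equal moduli at twin vertices.

**Theorem 4.1** (Convergence): Let an SPD system be partitioned into $N$ SNND subgraphs by level-one or multilevel EVS, and fix any positive impedances. DTM converges for all positive constant delays and all constant initial guesses if and only if

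> **(W)** every standing wave has $\mathbf x=0$.

Under (W), the error in the potentials is $O(t^{-\alpha}\log t)$ for some $\alpha>0$. At level one it decays exponentially.

**Corollary 4.2**: In the setting of Theorem 4.1, (W) holds for all positive impedances in each of these cases.

- **(a)** Every subgraph is SPD. The level is arbitrary.
- **(b)** The tearing is level-one, and every line has an end in an SPD subgraph. This includes the statement of [1] for $N=2$ at level one.
- **(c)** Every subgraph is connected, has negative edge weights, and can be reached from an SPD subgraph by crossing only vertices that were split once. The other vertices may be split to any level.

Case (c) describes a resistor grid cut into blocks, at least one of them SPD, with multilevel tearing at the corners. Alternatively, a small change to the algorithm makes the printed hypotheses sufficient.

**Proposition 4.3** (Averaging): Replace the right side of (3.2) by the mean of its values for the delays $\tau_p$ and $2\tau_p$. The modified method converges for every EVS partition of an SPD system into SNND subgraphs, with any positive impedances, positive constant delays and constant initial guess.

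## 5. Conclusions

One SPD subgraph does not guarantee that DTM converges, since a standing wave may avoid that subgraph. For constant delays and constant initial guesses, such waves are the only obstruction, at every level of tearing. We make no claim about time-varying delays, or about convergence of the individual currents under multilevel tearing.

## Appendix. Proof of the convergence theorem

Norms are Euclidean. We write $\mathbf Z=\mathrm{diag}(z_p)$, and $\boldsymbol\zeta=\mathrm{diag}(\zeta_1,\dots,\zeta_m)$ for a variable complex diagonal matrix.

**Zero sources.** Put $\mathbf x^*=\mathbf{RA}^{-1}\mathbf b$. The residual $\tilde{\mathbf A}\mathbf x^*-\tilde{\mathbf b}$ is annihilated by $\mathbf R^T$, so it sums to zero over the copies of each vertex. Routing it along a spanning tree of those copies writes it as $\mathbf B^T\boldsymbol\omega^*$ with $\omega^*_{\bar p}=-\omega^*_p$. Then $(\mathbf x^*,\boldsymbol\omega^*)$ is a constant solution of (3.1)–(3.2). After subtracting it, we may assume $\tilde{\mathbf b}=0$, and convergence means $\mathbf x(t)\to0$.

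**Waves.** Put $a_p=(u_p+z_p\omega_p)/\sqrt{z_p}$. Equation (3.1) becomes

$$(\tilde{\mathbf A}+\mathbf B^T\mathbf Z^{-1}\mathbf B)\,\mathbf x=\mathbf B^T\mathbf Z^{-1/2}\mathbf a .$$

The matrix on the left is invertible. Indeed, a null vector satisfies $\tilde{\mathbf A}\mathbf x=0$ and $\mathbf{Bx}=0$. It vanishes at all split vertices, so it equals $\mathbf{Ry}$ with $\mathbf{Ay}=0$.

Hence every $\mathbf a\in\mathbb C^m$ determines a pair $(\mathbf x,\boldsymbol\omega)$ linearly. Define matrices $\mathbf C$ and $\mathbf S$ by

$$\mathbf{Ca}=\mathbf x,\qquad(\mathbf{Sa})_p=(u_{\bar p}-z_p\omega_{\bar p})/\sqrt{z_p}.$$

**Lemma A.1**: $\|\mathbf S\|\le1$. If $\|\boldsymbol\zeta\|\le1$ and $\mathbf a=\boldsymbol\zeta\mathbf{Sa}$, then $\mathbf a$ determines a standing wave.

**Proof:** Expanding the squares gives the energy identity

$$\|\mathbf a\|^2-\|\mathbf{Sa}\|^2=4\,\mathrm{Re}\,\mathbf u^H\boldsymbol\omega=4\,\mathbf x^H\tilde{\mathbf A}\mathbf x\ge0.\tag{A.1}$$

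If $\mathbf a=\boldsymbol\zeta\mathbf{Sa}$, then $|a_p|\le|(\mathbf{Sa})_p|$ for every $p$. So (A.1) forces equality for every $p$, and also $\mathbf B^T\boldsymbol\omega=\tilde{\mathbf A}\mathbf x=0$. ∎

In particular, the rational function

$$\boldsymbol\Phi(\boldsymbol\zeta)=\mathbf C(\mathbf I-\boldsymbol\zeta\mathbf S)^{-1}(\mathbf I-\boldsymbol\zeta)=\sum_{\mathbf n\in\mathbb N^m}\boldsymbol\Phi_{\mathbf n}\,\zeta_1^{n_1}\cdots\zeta_m^{n_m}$$

is holomorphic for $\|\boldsymbol\zeta\|<1$. Let $\gamma_p$ be the constant value of $(u_{\bar p}-z_p\omega_{\bar p})/\sqrt{z_p}$ for $t<0$. As the initial guess varies, $\boldsymbol\gamma$ runs through $\mathbb R^m$.

**Lemma A.2**: For $t\ge0$,

$$\mathbf x(t)=\sum_{\mathbf n\cdot\boldsymbol\tau\le t}\boldsymbol\Phi_{\mathbf n}\boldsymbol\gamma.\tag{A.2}$$

**Proof:** Extend $\mathbf a(t)$ by zero to $t<0$. Let $H$ be the indicator function of $[0,\infty)$, and let $\mathbf D$ delay the $p$-th coordinate by $\tau_p$. Then (3.2) reads

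$$\mathbf a=\mathbf{DSa}+(\mathbf I-\mathbf D)\boldsymbol\gamma H.$$

Iterating gives $\mathbf x=\mathbf C\sum_{k\ge0}(\mathbf{DS})^k(\mathbf I-\mathbf D)\boldsymbol\gamma H$, a finite sum at each $t$. This is the Taylor series of $\boldsymbol\Phi\boldsymbol\gamma$ applied to $H$, with each monomial acting as the delay $\mathbf n\cdot\boldsymbol\tau$. ∎

### Proof of Theorem 4.1: level-one tearing

At level one a standing wave has $\boldsymbol\omega=0$, so under (W) it is zero altogether. By Lemma A.1, $\mathbf I-\boldsymbol\zeta\mathbf S$ is invertible on the closed polydisc $\|\boldsymbol\zeta\|\le1$, hence on a larger polydisc. Therefore $\sum\|\boldsymbol\Phi_{\mathbf n}\|\rho^{n_1+\dots+n_m}<\infty$ for some $\rho>1$, and $\sum\boldsymbol\Phi_{\mathbf n}=\boldsymbol\Phi(\mathbf I)=0$. By (A.2),

$$\mathbf x(t)=-\sum_{\mathbf n\cdot\boldsymbol\tau>t}\boldsymbol\Phi_{\mathbf n}\boldsymbol\gamma=O\big(\rho^{-t/\max_p\tau_p}\big).\qquad∎$$

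### Proof of Theorem 4.1: multilevel tearing

Assume (W) and fix a large $t$. All constants below, including those in $O(\cdot)$, are independent of $t$.

**Step-1, Size of the resolvent.** There is $\alpha\in(0,1]$ such that, for $\|\boldsymbol\zeta\|\le1$,

$$\|\mathbf{Ca}\|\le c\,\|\mathbf a-\boldsymbol\zeta\mathbf{Sa}\|^{\alpha}\,\|\mathbf a\|^{1-\alpha}.\tag{A.3}$$

If all subgraphs are SPD, this holds with $\alpha=1/2$, because the left side of (A.1) is at most $2\|\mathbf a\|\,\|\mathbf a-\boldsymbol\zeta\mathbf{Sa}\|$.

In general we use the Łojasiewicz inequality [13, Corollary 2.6.7]: *if $f,g$ are real polynomials, and on a compact semialgebraic set $g$ vanishes wherever $f$ does, then $|g|^q\le c|f|$ on that set for some integer $q\ge1$ and some constant $c$.* Take $f=\|\mathbf a-\boldsymbol\zeta\mathbf{Sa}\|^2$ and $g=\|\mathbf{Ca}\|^2$ on the set $\|\boldsymbol\zeta\|\le1$, $\|\mathbf a\|=1$. Lemma A.1 and (W) give the hypothesis, and (A.3) follows by homogeneity.

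Since $\|\mathbf a-\boldsymbol\zeta\mathbf{Sa}\|\ge(1-\|\boldsymbol\zeta\|)\|\mathbf a\|$, we obtain

$$\|\mathbf C(\mathbf I-\boldsymbol\zeta\mathbf S)^{-1}\|\le c\,(1-\|\boldsymbol\zeta\|)^{\alpha-1}\qquad(\|\boldsymbol\zeta\|<1).\tag{A.4}$$

**Step-2, Integer delays.** There are positive integers $k_1,\dots,k_m,K$ of size $O(t^{m+1})$ such that, for all $\mathbf n\in\mathbb N^m$,

$$\mathbf n\cdot\boldsymbol\tau\le t\iff\mathbf n\cdot\mathbf k\le K.\tag{A.5}$$

To see this, put $q_p=\lfloor t/\tau_p\rfloor+1$ and consider real unknowns $(\mathbf k,K)\ge0$. For each $\mathbf n$ in the box $0\le n_p\le q_p$, require $\mathbf n\cdot\mathbf k\le K$ if $\mathbf n\cdot\boldsymbol\tau\le t$, and $\mathbf n\cdot\mathbf k\ge K+1$ otherwise.

A large multiple of $(\boldsymbol\tau,t)$ satisfies these inequalities. They therefore define a nonempty polyhedron in the nonnegative orthant, which has a vertex. Their coefficients are integers of size $O(t)$. Clearing the denominator of the vertex in Cramer's rule gives an integer solution of size $O(t^{m+1})$.

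The constraints on the axes give

$$(q_p-1)k_p\le K<q_pk_p .$$

Thus $k_p$ and $K$ are positive, and outside the box both sides of (A.5) are false. Moreover, each $k_p$, and hence $L=\max_pk_p$, lies between constant multiples of $K/t$.

**Step-3, Cauchy's formula.** Substitute $\zeta_p=\lambda^{k_p}$, and put

$$\mathbf G(\lambda)=\frac{\boldsymbol\Phi(\boldsymbol\zeta)\boldsymbol\gamma}{1-\lambda},\qquad|\lambda|<1.$$

By (A.2) and (A.5), $\mathbf x(t)$ is the coefficient of $\lambda^K$ in $\mathbf G$. Apply Cauchy's formula on the circle $\lambda=e^{-1/K+i\theta}$ and integrate by parts:

$$\mathbf x(t)=\frac{e}{2\pi iK}\int_{-\pi}^{\pi}e^{-iK\theta}\,\frac{d\mathbf G}{d\theta}\,d\theta.\tag{A.6}$$

On this circle, $1/(1-\|\boldsymbol\zeta\|)=O(t)$ and $|1-\lambda^{k_p}|/|1-\lambda|=O(\min(L,1/|\theta|))$. Cut the circle into the $2L$ arcs $(j-1)\pi\le\pm L\theta\le j\pi$, where $1\le j\le L$. By (A.4), on the two arcs with index $j$,

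$$\|\mathbf G\|=O(t^{1-\alpha}L/j).$$

We check below that the real and imaginary parts of each coordinate of $\mathbf G$ have $O(1)$ monotone pieces on each arc. The variation of $\mathbf G$ on an arc is then $O(t^{1-\alpha}L/j)$ too, and (A.6) gives

$$\|\mathbf x(t)\|=O\Big(\frac LK\,t^{1-\alpha}\sum_{j=1}^{L}\frac1j\Big)=O(t^{-\alpha}\log t).$$

It remains to count the monotone pieces. Each coordinate of $\mathbf G$ is a fixed rational function of $\lambda,\lambda^{k_1},\dots,\lambda^{k_m}$, with denominator $(1-\lambda)\det(\mathbf I-\boldsymbol\zeta\mathbf S)\ne0$. In the variable $y=L\theta$, the derivative of its real or imaginary part therefore has the sign of a real-valued sum

$$h(y)=\sum_{l=1}^d c_le^{i\nu_ly},$$

where $d$ and $V=\max|\nu_l|$ are $O(1)$.

Suppose $h$ has $d$ zeros in an interval of length $\varepsilon<(1+V)^{-d}$. By Rolle's theorem, each $h^{(l)}$ with $l<d$ vanishes somewhere in that interval. Taking maxima over it, we get $\max|h^{(l)}|\le\varepsilon\max|h^{(d)}|$. The equation $\prod_l(d/dy-i\nu_l)h=0$ then gives

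$$\max|h^{(d)}|\le\varepsilon(1+V)^d\max|h^{(d)}|,$$

which forces $h\equiv0$. So either $h\equiv0$, or $h$ has $O(1)$ zeros on each arc, an arc having length $\pi$ in $y$. ∎

### Proof of Theorem 4.1: necessity of (W)

Take a standing wave with $\mathbf x\neq0$. Its vector $\mathbf a$ satisfies $\mathbf{Ca}\ne0$ and $a_p=\xi_p(\mathbf{Sa})_p$ with $|\xi_p|=1$. Multiplying the wave by a separate phase on each subgraph preserves (4.1). Since $p$ and $\bar p$ lie in different subgraphs, generic phases make every $\xi_p\ne1$ (take $\xi_p=-1$ if $a_p=0$).

Choose delays with $e^{-i\tau_p}=\xi_p$. Put $s=\varepsilon+i$ and $\zeta_p=e^{-s\tau_p}$, and let $\varepsilon\downarrow0$. The vector

$$\mathbf w=(\mathbf I-\boldsymbol\zeta)^{-1}(\mathbf I-\boldsymbol\zeta\mathbf S)\mathbf a,\qquad w_p=\frac{1-e^{-\varepsilon\tau_p}}{1-\zeta_p}\,a_p,$$

is $O(\varepsilon)$, while $\boldsymbol\Phi(\boldsymbol\zeta)\mathbf w=\mathbf{Ca}\neq0$. Hence $\|\boldsymbol\Phi(\boldsymbol\zeta)\|\ge c/\varepsilon$ for some $c>0$.

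On the other hand, the Laplace transform of (A.2) is $\boldsymbol\Phi(\boldsymbol\zeta)\boldsymbol\gamma/s$. If $\mathbf x(t)\to0$ for every $\boldsymbol\gamma$, this transform is $o(1/\varepsilon)$ for every $\boldsymbol\gamma$, a contradiction. ∎

### Proof of Corollary 4.2

A standing wave has $\mathbf x=0$ on every SPD subgraph, which proves (a). At a vertex split once, both currents vanish, so the twin potentials have equal moduli. In case (b), $\mathbf x$ therefore vanishes at all ports. Then $\mathbf x=\mathbf{Ry}$ with $\mathbf{Ay}=0$, so $\mathbf x=0$.

In case (c), let $\mathbf x_j$ be the restriction of $\mathbf x$ to $M_j$, and let $\mathbf r$ list the moduli of its entries. Negative edge weights give $0\le\mathbf r^T\mathbf A_j\mathbf r\le\mathbf x_j^H\mathbf A_j\mathbf x_j=0$, so $\mathbf A_j\mathbf r=0$. The rows of this equation show that a zero of $\mathbf r$ spreads to its neighbours, hence to all of $M_j$. Zeros also cross vertices split once, so they spread from the SPD subgraphs to every subgraph. ∎

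### Proof of Proposition 4.3

Averaging replaces $\boldsymbol\zeta$ in the definition of $\boldsymbol\Phi$ by $\boldsymbol\psi=(\boldsymbol\zeta+\boldsymbol\zeta^2)/2$. Suppose $\|\boldsymbol\zeta\|\le1$ and $\mathbf a=\boldsymbol\psi\mathbf{Sa}$. Lemma A.1 gives $\tilde{\mathbf A}\mathbf x=0$ and $|a_p|=|(\mathbf{Sa})_p|$. Since $|\psi_p|=1$ only when $\zeta_p=1$, it follows that $\mathbf a=\mathbf{Sa}$.

Subtracting the equations at $p$ and $\bar p$ gives $u_p=u_{\bar p}$. So $\mathbf x=\mathbf{Ry}$ with $\mathbf{Ay}=0$, and $\mathbf{Ca}=0$. This is all that Step-1 needs from (W). Since $\|\boldsymbol\psi\|\le\|\boldsymbol\zeta\|$ and $|1-\psi_p|\le\frac32|1-\zeta_p|$, Steps 1–3 apply unchanged, at any level. ∎
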